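# PARTIALLY LABELED SAMPLES, MAXIMUM LIKELIHOOD AND MINIMAX RATES FOR MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redner and Walker tabulated the loss of accuracy of maximum-likelihood estimates as mixture components approach one another, and they reported evidence that labeled observations help. We determine, up to constant factors, how much they can help. The model is a mixture of a fixed number $m$ of densities from a one-parameter exponential family whose sufficient statistic takes at least $2m$ values. The parameters lie in a compact interval, the proportions are bounded away from zero, and the loss is the Wasserstein distance between mixing distributions.

For every combination of $N$ unlabeled observations, $J$ observations from each component, and $K$ labeled observations from the mixture, we prove a minimax lower bound and show that maximum likelihood attains it. If $J=0$, the rate is $\min\{K^{-1/2},N^{-1/(4m-2)}\}$, the better of the rates for the two samples taken separately. If $K=0$ and $m\ge3$, the rate falls through a sequence of power laws from $N^{-1/(4m-2)}$ to $N^{-1/(2m-2)}$. It reaches the latter when $J$ has order $\sqrt N$ and improves no further. We also find the local rate near each interior vector of proportions.

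**Key words.** mixture densities, partially labeled samples, maximum likelihood, minimax lower bounds, exponential families

## 1. Introduction

We consider mixture densities

$$p(x\mid\Phi)=\sum_{i=1}^m\alpha_i\,q(x\mid\theta_i),\qquad q(x\mid\theta)=a(\theta)^{-1}b(x)e^{\theta t(x)},\tag{1.1}$$

where $m\ge2$ is known, each $\theta_i$ is real, and $\Phi=(\alpha,\theta)$. Mixtures of Poisson, binomial and exponential densities have this form, as do mixtures of normal densities with a known common variance.

Let $G_\Phi$ be the distribution with mass $\alpha_i$ at $\theta_i$, and let $F_\Phi$ be its distribution function. We measure error by the Wasserstein distance

$$W(\Phi,\Phi')=\int|F_\Phi(u)-F_{\Phi'}(u)|\,du,$$

which is unaffected by label switching.

At a fixed regular parameter, the maximum-likelihood estimate from $N$ unlabeled observations has error of order $N^{-1/2}$; see Redner and Walker [12, Thms. 3.1, 3.2]. Their Table 3.3 shows how quickly the asymptotic variances grow as components approach one another. They point to labeled observations as a remedy, and they distinguish samples by whether the labels carry information about the proportions. Our question is how strong a version of their theorems can hold uniformly in the separation, once such samples are admitted.

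*Example 1.1.* Take four normal components of unit variance, with bounded means and proportions bounded away from zero. Suppose that $N$ unlabeled observations are supplemented by $J$ observations from each component. Alone, the first sample has worst-case error $N^{-1/14}$, and the second says nothing about the proportions. We shall see that, for $N^{1/4}\le J\le N^{1/2}$, their union has worst-case error of exact order

$$J^{-1/6}N^{-1/12}.$$

The least favorable pair of mixtures has two scales. Three close components exchange mass, which the labeled observations cannot detect. A more distant fourth component moves slightly and hides the exchange from the unlabeled observations.

After reviewing earlier work in §2, we state the assumptions and general rates in §3 and reduce them to a problem about moments. The lower bounds are proved in §4 and the matching upper bounds in §5. In §6 we compare the sampling schemes.

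## 2. A review of the literature

**2.1. Partially labeled samples.** Hosmer [6] compared estimates from the kinds of partially labeled sample studied here, and Hosmer and Dick [7] computed their Fisher information. Both papers concern two normal components at fixed parameter values. Castelli and Cover [1] compared labeled with unlabeled observations for classification.

The closest minimax result known to us is that of Ţifrea, Yüce, Sanyal and Yang [13]. They treat two normal components with opposite means and known equal proportions, in any dimension. They find that combining labeled and unlabeled observations does not improve on the better of the separate rates. For (1.1), we find the same behavior for every $m$ under one way of obtaining labels, and different behavior under the other.

**2.2. Uniform rates without labels.** Following Chen [2], Heinrich and Kahn [5] established the minimax rate $N^{-1/(4m-2)}$. Wu and Yang [16] attained it for normal mixtures by a moment method. When the proportions are known to be equal, Hundrieser, Manole, Litskevich and Munk [8] obtain $N^{-1/(2m)}$. For two normal components with known proportions, the difference between equal and unequal proportions appears in Feller et al. [4] and Manole and Ho [10]. Recent work treats rates which vary among components [9] and normal components with unknown covariances [11]. These results concern unlabeled samples. Our contribution is the joint dependence on the three sample sizes.

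**2.3. Methods.** Lower bounds by moment matching are used in [5] and [16]. Comparing mixing distributions through interpolating polynomials is an idea from [16], which also contains the last inequality of Lemma 5.1. For normal mixtures, the equivalence of divergence and squared moment distance is due to Doss, Wu, Yang and Zhou [3]. The chaining and two-point arguments of §3 and the continuation argument of Lemma 4.1 are standard. The main work here lies in the two-scale constructions of §4 and in Lemmas 5.2 and 5.3, which show that they are least favorable.

## 3. Maximum likelihood

We assume the following throughout.

*Condition 1.* The $\theta_i$ range over a nondegenerate compact interval in the interior of the natural parameter space. After an affine change of parameter, this interval is $[0,1]$.

*Condition 2.* The distribution of $t(X)$ is not concentrated on fewer than $2m$ points.

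Fix $0<\underline\alpha<1/m$ and set

$$\Omega'=\Big\{\Phi:\ \sum_i\alpha_i=1,\quad \alpha_i\ge\underline\alpha,\quad 0\le\theta_i\le1\Big\}.$$

Components are allowed to coincide. In the terminology of [12, §3], the sample is an independent union of three parts.

*Type 1.* There are $N$ unlabeled observations on the mixture.

*Type 2.* There are $J$ observations on each component.

*Type 3.* There are $K$ observations on the mixture whose components of origin are recorded.

Let $L$ be the log-likelihood of the whole sample, and let $\hat\Phi$ be any measurable maximizer of $L$ over $\Omega'$. The risk of an estimate $\tilde\Phi$ at $\Phi$ is $\mathbb E_\Phi W(\tilde\Phi,\Phi)$.

Positive constants $c,C$ may depend on $m$, the family and $\underline\alpha$. They may also depend on a reference vector $\alpha^\circ$ when one has been fixed, but never on the sample sizes. We write $x\asymp y$ for $cy\le x\le Cy$. Set

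$$\varepsilon=(1+K+N)^{-1/2},\qquad \tau=(1+K+\min\{J,N\})^{-1/2},\qquad \eta=(1+K)^{-1/2}.\tag{3.1}$$

Then $\varepsilon\le\tau\le\eta\le1$. These numbers will serve as tolerances for the moments, the component parameters and the proportions, respectively. For $3\le k\le m$, define

$$\delta_k=(\varepsilon/\tau)^{1/(2m-2-k)},\qquad B_k=\big[\tau(\eta\delta_k)^{k-2}\big]^{1/(k-1)}.\tag{3.2}$$

Let $B$ be the largest of those $B_k$ which exceed $\tau$, with $B=0$ if there are none.

**THEOREM 3.1.** *Under Conditions 1 and 2, for all integers $N,J,K\ge0$, both the minimax risk over $\Omega'$ and the maximum risk of $\hat\Phi$ over $\Omega'$ have exact order*

$$\max\Big\{\min\big(\tau,\varepsilon^{1/(2m-1)}\big),\ B\Big\}.\tag{3.3}$$

Near special vectors of proportions, the first term of (3.3) can be reduced. Fix proportions $\alpha^\circ$ with every $\alpha_i^\circ>\underline\alpha$.

An *arrangement* is an ordering of the symbols $1,\dots,m,1',\dots,m'$. It records the order of the component parameters of two mixtures along the line. Give $i$ the weight $\alpha_i^\circ$ and $i'$ the weight $-\alpha_i^\circ$, and let $v_j$ be the sum of the first $j$ weights. *Position* $j$ lies between the $j$th and $(j+1)$st symbols. It is *null* if $v_j=0$.

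A *pattern* is an arrangement with selected positions $0<j_1<\dots<j_r<2m$, not all null, such that the numbers $(-1)^lv_{j_l}$ are all nonnegative or all nonpositive. Let $s$ be the length of the longest run of nonzero terms in $v_{j_1},\dots,v_{j_r}$. The pattern is *closed* if no selected null position separates any $i$ from $i'$. Its *value* is

$$\begin{cases}\min\{\tau,\ \eta^{1/s}(\varepsilon/\eta)^{1/r}\}&\text{if it is closed},\\[2pt] \eta^{1/s}\min\{\tau,\ (\varepsilon/\eta)^{1/r}\}&\text{otherwise}.\end{cases}\tag{3.4}$$

Let $A(\alpha^\circ)$ be the largest value among the finitely many patterns.

**THEOREM 3.2.** *Assume Conditions 1 and 2, fix $\alpha^\circ$ as above, and let*

$$\Omega_K=\{\Phi\in\Omega':\ \max_i|\alpha_i-\alpha_i^\circ|\le\eta\}.$$

*For all integers $N,J,K\ge0$, both the minimax risk over $\Omega_K$ and the maximum risk of $\hat\Phi$ over $\Omega_K$ have exact order $\max\{A(\alpha^\circ),B\}$.*

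Here $\hat\Phi$ still maximizes over all of $\Omega'$. It therefore attains each local rate without knowledge of $\alpha^\circ$.

The next two lemmas remove the probability from the problem. Write $M=M(\Phi)$ for the vector of the first $2m-1$ moments of $G_\Phi$, and $\|\cdot\|$ for the maximum norm. Primes indicate quantities belonging to $\Phi'$, and $D$ denotes Kullback–Leibler divergence.

**LEMMA 3.3.** *For $\Phi,\Phi'\in\Omega'$,*

$$|\log p(x\mid\Phi)-\log p(x\mid\Phi')|\le C(1+|t(x)|)^{2m}\|M-M'\|\tag{3.5}$$

*wherever $b(x)>0$, and $D(p,p')\asymp\|M-M'\|^2$.*

*Proof.* List the component parameters of both mixtures as $z_0,\dots,z_{2m-1}$. Newton's interpolation formula gives, for smooth $g$,

$$\int g\,d(G-G')=\sum_{j=1}^{2m-1}\gamma_j\,g[z_0,\dots,z_j],\qquad \gamma_j=\int\prod_{l<j}(u-z_l)\,d(G-G'),\tag{3.6}$$

where brackets denote divided differences. The map from $M-M'$ to $\gamma$ is triangular, with unit diagonal and bounded entries. Hence $\|\gamma\|\asymp\|M-M'\|$.

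Take $g=q(x\mid\cdot)$. Its $j$th derivative is at most $C(1+|t|)^jq$ in absolute value. Between the extreme nodes we have $q\le C(p+p')$, because $e^{\theta t}$ is monotone in $\theta$, $a(\theta)\asymp1$, and the proportions are bounded below. Thus

$$|p-p'|\le C(1+|t|)^{2m-1}\|M-M'\|(p+p').$$

The number $y=|\log(p/p')|$ satisfies $y\le C(1+|t|)$ and

$$y\le(2+y)\tanh(y/2)=(2+y)\frac{|p-p'|}{p+p'}.$$

This proves (3.5). All moments of $t$ are bounded uniformly in $\theta$, so the upper bound on $D$ follows by integrating

$$0\le p\log(p/p')-p+p'\le\tfrac12(p+p')\log^2(p/p').\tag{3.7}$$

For the lower bound, consider the $L^1$ norm in $x$ of the sum in (3.6). It is continuous in $(z,\gamma)$ on the compact set $[0,1]^{2m}\times\{\|\gamma\|=1\}$. If it vanished, a nontrivial exponential polynomial $\sum_\zeta P_\zeta(t)e^{\zeta t}$ with $\sum_\zeta(1+\deg P_\zeta)\le2m$ would vanish almost surely. Such a function has at most $2m-1$ real zeros, contrary to Condition 2. Hence $\|p-p'\|_{L^1}\ge c\|M-M'\|$, and Pinsker's inequality finishes the proof. ∎

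Using Euclidean norms, define

$$\Gamma(\Phi,\Phi')^2=(N+K)|M-M'|^2+(J+K)|\theta-\theta'|^2+K|\alpha-\alpha'|^2.$$

**LEMMA 3.4.** (i) *If $\Phi,\Phi'\in\Omega'$ and $\Gamma(\Phi,\Phi')\le C$, then every estimate has risk at least $cW(\Phi,\Phi')$ at one of these two points.*

(ii) *For every $\Phi^*\in\Omega'$, $\ \mathbb E_{\Phi^*}\Gamma(\hat\Phi,\Phi^*)^2\le C$.*

*Proof.* The divergences of the three parts of the sample have orders

$$N|M-M'|^2,\qquad J|\theta-\theta'|^2,\qquad K(|\theta-\theta'|^2+|\alpha-\alpha'|^2).$$

Since $M$ is Lipschitz in $\Phi$, the total divergence has order $\Gamma^2$. Statement (i) follows from the triangle inequality and the bound $\int\min(dP,dP')\ge\frac12e^{-D(P,P')}$ [14, Lemma 2.6].

For (ii), put $Z(\Phi)=L(\Phi)-L(\Phi^*)$ and $X=Z-\mathbb E_{\Phi^*}Z$. Independent centered variables satisfy $\|\sum Y_i\|_{L^{4m}}\le C(\sum\|Y_i\|_{L^{4m}}^2)^{1/2}$. By (3.5) and the corresponding elementary bounds for labeled observations,

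$$\|X(\Phi)-X(\Phi')\|_{L^{4m}}\le C\,\Gamma(\Phi,\Phi').$$

Under this increment condition, the $L^{4m}$ norm of the oscillation of a separable process on a set is at most $C\int_0^{\mathrm{diam}}\mathcal N(u)^{1/(4m)}du$, where $\mathcal N$ is the packing number [15, Cor. 2.2.5].

Now $\Gamma$ is the Euclidean distance between images in $R^{4m-1}$. On the $\Gamma$-ball of radius $2R$ about $\Phi^*$, we therefore have $\mathcal N(u)\le(CR/u)^{4m-1}$, and the integral is at most $CR$.

If $R\le\Gamma(\hat\Phi,\Phi^*)<2R$, then $Z(\hat\Phi)\ge0$ forces $X(\hat\Phi)\ge cR^2$. By Markov's inequality, this event has probability at most $CR^{-4m}$. Summing over $R=1,2,4,\dots$ proves (ii). ∎

## 4. Mixtures which are hard to distinguish

When $J\le N$, Lemma 3.4(i) applies to every pair satisfying

$$\|M-M'\|\le C\varepsilon,\qquad\|\theta-\theta'\|\le C\tau,\qquad\|\alpha-\alpha'\|\le C\eta.\tag{4.1}$$

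We construct two families of such pairs. Write $f=F_\Phi-F_{\Phi'}$, so that

$$W=\int|f|,\qquad\int u^jf(u)\,du=-\frac{M_{j+1}-M'_{j+1}}{j+1}.\tag{4.2}$$

In the first family we prescribe the heights of $f$ and solve for its breakpoints.

**LEMMA 4.1.** *Given $h_1,\dots,h_r>0$, there are points $0=z_0<\dots<z_r=1$ such that the function $g$ equal to $(-1)^lh_l$ on $(z_{l-1},z_l)$ is orthogonal to all polynomials of degree at most $r-2$.*

*Proof.* We may assume $r\ge2$. A nonzero step function with this orthogonality has at least $r-1$ sign changes. Otherwise, a polynomial with roots at its sign changes would have nonzero integral against it.

For any fixed breakpoints, the $r-1$ linear conditions on $r$ heights have a nonzero solution, and its signs must alternate. Thus the set of positive vectors $h$ for which the lemma holds is nonempty.

This set is open by the implicit function theorem. Indeed, the derivative of $\int u^jg$ with respect to an interior breakpoint $z_l$ is $(-1)^l(h_l+h_{l+1})z_l^j$, so the Jacobian is a Vandermonde matrix with rescaled columns.

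It is also closed in the positive orthant. If an interval shrank to a point along a convergent sequence of solutions, the limit would be a nonzero orthogonal step function with at most $r-2$ sign changes. The orthant is connected, so the lemma follows. ∎

**LEMMA 4.2.** *In Lemma 4.1, let $r\le2m-1$. Suppose that each height is designated either large, with $h_l\asymp1$, or small, with $h_l\asymp\eta\le1$. If at least one is small and $s\ge1$ consecutive ones are large, then*

$$\Big|\int u^jg\Big|\le C\eta\quad(0\le j\le2m-2),\qquad\int|g|\ge c\eta^{1/s}.$$

*Proof.* The functional $Q\mapsto\int Q'g$ is a combination of the values $Q(z_l)$, and it vanishes in degrees below $r$. It therefore equals $\Lambda Q[z_0,\dots,z_r]$ for some $\Lambda$. Consequently $|\int u^jg|\le C|\Lambda|$, and $\Lambda=r\int Pg$ for every monic $P$ of degree $r-1$.

Taking $P=\prod_{l=1}^{r-1}(u-z_l)$ gives $|\Lambda|=r\int|Pg|\ge c\eta$.

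Next let $P_l$ be monic of degree $r-1$, with zero integral over every interval except the $l$th. It exists because a polynomial of lower degree with this property has $r-1$ roots and so vanishes. It has one root in each of those intervals, and

$$|\Lambda|=rh_l\Big|\int_{z_{l-1}}^{z_l}P_l\Big|.$$

A small height gives $|\Lambda|\le C\eta$. If the run of large heights occupies length $\ell$, an index in that run gives $|\Lambda|\le C\ell^s$. Hence $\int|g|\ge c\ell\ge c\eta^{1/s}$. ∎

**LEMMA 4.3.** *For each pattern, there is a pair in $\Omega_K$ satisfying (4.1) for which $W$ is at least a constant times the value of the pattern.*

*Proof.* Take $\alpha'=\alpha^\circ$. The number of unprimed symbols preceding a null position lies strictly between $0$ and $m$, and it is different for different null positions. We can therefore change the partial sums of the unprimed weights independently at the selected null positions.

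Change each of these sums by $\pm c_1\eta$, with signs chosen to make the selected values alternate strictly, and leave the other partial sums unchanged. This defines $\alpha$, with $\|\alpha-\alpha^\circ\|\le2c_1\eta$. For small $c_1$, these proportions are allowed in $\Omega_K$, and each nonzero $v_j$ keeps its sign and at least half its size.

Apply Lemma 4.1 to the absolute values at the selected positions. Put $j_0=0$ and $j_{r+1}=2m$. For $0<\delta\le1$, place the symbols numbered $j_l+1,\dots,j_{l+1}$ at $\delta z_l$. This defines $\theta$ and $\theta'$, and $f(u)=\pm g(u/\delta)$.

If no selected position is null, then $s=r$, $W\asymp\delta$ and $\|M-M'\|\le C\delta^r$. Take $\delta=\min(\tau,\varepsilon^{1/r})$.

Otherwise, Lemma 4.2 and (4.2) give

$$\|M-M'\|\le C\eta\delta^r,\qquad W=\delta\int|g|\ge c\eta^{1/s}\delta.$$

If the pattern is not closed, take $\delta=\min\{\tau,(\varepsilon/\eta)^{1/r}\}$ and use $\|\theta-\theta'\|\le\delta$.

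If it is closed, only intervals of large height lie between $\theta_i$ and $\theta_i'$, so $\|\theta-\theta'\|\le CW$. Take $\delta=\min\{\tau/\int|g|,\ (\varepsilon/\eta)^{1/r}\}$. ∎

The second family generalizes Example 1.1.

**LEMMA 4.4.** *Let $2\le k\le m$ and $0<w\le\delta\le1/(2m)$. There is a pair in $\Omega_K$ with*

$$W\ge c\eta w,\qquad\|M-M'\|\le C\eta w^{k-1}\delta^{2m-2k},\qquad\|\theta-\theta'\|\le C\eta w^{k-1}\delta^{2-k}.$$

*If $k=m$, then $\theta=\theta'$.*

*Proof.* For $i\le k$, put $\theta_i=\theta_i'=iw$. For $i>k$, put $\theta_i=i\delta$ and $\theta_i'=i\delta+\xi_i$, where $|\xi_i|\le\delta/4$. Define

$$\Pi(u)=\prod_{i\le m}(u-\theta_i)\prod_{i>k}(u-\theta_i'),\qquad\Pi_i(u)=\frac{\Pi(u)}{(u-\theta_i)(u-\theta_i')}\quad(i>k).$$

If $|u-\theta_i|\le\delta/4$, every root of $\Pi_i$ is at distance between $\delta/2$ and $C\delta$ from $u$. There we have $|\Pi_i|\asymp\delta^{2m-k-2}$ and $|\Pi_i'/\Pi_i|\le C/\delta$.

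Set $\lambda=\kappa\eta w^{k-1}\delta^{2m-2k}$, with $\kappa$ a small constant, and consider the equations

$$\xi_i=-\frac{\lambda}{\alpha_i^\circ\Pi_i(\theta_i)},\qquad i>k.\tag{4.3}$$

The right sides are continuous in $\xi$, nonzero, and bounded by $C\kappa\eta w^{k-1}\delta^{2-k}\le C\kappa\eta\delta$. For small $\kappa$, Brouwer's theorem gives a solution with all $|\xi_i|\le\delta/4$. (If $k=m$, there is nothing to solve.)

Let $\nu$ have mass $\lambda/\Pi'(z)$ at each root $z$ of $\Pi$. Integration against $\nu$ is $\lambda$ times a divided difference. Thus $\nu$ has total mass zero, and its first $2m-1$ moments are $O(\lambda)$.

For $i\le k$, we have $|\nu\{\theta_i\}|\asymp\kappa\eta$. For $i>k$, (4.3) gives

$$\nu\{\theta_i\}=\alpha_i^\circ,\qquad\nu\{\theta_i'\}=-\alpha_i^\circ\frac{\Pi_i(\theta_i)}{\Pi_i(\theta_i')}=-\alpha_i^\circ+O(\kappa\eta).$$

Take $\Phi=(\alpha^\circ,\theta)$ and $G'=G-\nu$. For small $\kappa$, $G'$ is the mixing distribution of a point of $\Omega_K$ with component parameters $\theta'$. Finally, $|f|=|\nu\{\theta_1\}|$ on $(w,2w)$, which gives the bound on $W$. ∎

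*Proof of the lower bounds in Theorems 3.1 and 3.2.* Suppose first that $J\le N$. Lemmas 3.4(i) and 4.3 give the bound $cA(\alpha^\circ)$.

If $B_k>\tau$, then $\eta\delta_k>\tau$, and hence $B_k\le\eta\delta_k$. Apply Lemma 4.4 with

$$\delta=\frac{\delta_k}{2m},\qquad w=\frac{B_k}{2m\eta}.$$

Since $\eta w^{k-1}\asymp\tau\delta_k^{k-2}$ and $\tau\delta_k^{2m-2-k}=\varepsilon$, the pair satisfies (4.1). This gives the bound $cB_k$.

If $J>N$, then $\tau=\varepsilon$, and both $A(\alpha^\circ)$ and $B$ are at most $\eta(\varepsilon/\eta)^{1/(m-1)}$. Apply Lemma 4.4 with $k=m$ and $w=\delta=(\varepsilon/\eta)^{1/(m-1)}/(2m)$. Because $\theta=\theta'$, we have $\Gamma\le C$ however large $J$ is. This completes the lower bound in Theorem 3.2.

For Theorem 3.1, choose $\alpha^\circ$ so that $\alpha_1^\circ$ is strictly the smallest entry. The arrangement

$$1,\ 2',2,\ 3',3,\ \dots,\ m',m,\ 1'\tag{4.4}$$

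has partial sums $\alpha_1^\circ,\ \alpha_1^\circ-\alpha_2^\circ,\ \alpha_1^\circ,\ \alpha_1^\circ-\alpha_3^\circ,\dots,\alpha_1^\circ$. Selecting every position gives a closed pattern with $r=s=2m-1$. Its value is $\min(\tau,\varepsilon^{1/(2m-1)})$, and $\Omega_K\subset\Omega'$. ∎

## 5. Moment inequalities

We now show that no other pairs are harder to distinguish. In the three lemmas below, $0<\varepsilon\le\tau\le\eta$ are arbitrary numbers, and $B$ and $A(\alpha^\circ)$ are defined from them by (3.2) and (3.4). We assume that $W>0$ and

$$\|M-M'\|\le\varepsilon,\qquad\|\theta-\theta'\|\le\tau,\qquad\|\alpha-\alpha'\|\le\eta.\tag{5.1}$$

Sort the $2m$ component parameters, breaking ties arbitrarily. This gives an arrangement, whose positions correspond to $2m-1$ intervals which we call *gaps*. Choose a gap $I$ whose length $\ell$ and height $h=|f|$ satisfy $h\ell\ge W/(2m)$.

We use two elementary facts about a monic polynomial $P$ of degree $n\le2m-2$. The integral of $|P|$ over any interval of length $\ell$ is at least $c\ell^{n+1}$. If the roots of $P$ lie in $[0,1]$, then $|\int Pf|\le C\varepsilon$ by (4.2).

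**LEMMA 5.1.** *One has $W\le Ch(\varepsilon/h)^{1/(2m-1)}\le C\varepsilon^{1/(2m-1)}$.*

*Proof.* Choose $P$ with one root at each sign change of $f$. Since $\ell\le1$, we have $C\varepsilon\ge\int|Pf|\ge ch\ell^{2m-1}$. Now use $W\le2mh\ell$ and $h\le1$. ∎

**LEMMA 5.2.** *There is a constant $C_1$, depending only on $m$, such that $W>C_1\tau$ implies $W\le CB$.*

*Proof.* Let $\sigma$ be the signed measure obtained by placing mass $\alpha_i-\alpha_i'$ at $\theta_i$ for each $i$. Its distribution function differs from $f$ by at most $\tau$ in $L^1$.

If $C_1\ge2$, we can therefore renumber the components so that $\theta_1<\theta_2$, no $\theta_i$ lies strictly between them, and

$$h_0(\theta_2-\theta_1)\ge\frac{W}{2m},\qquad h_0:=|\sigma([\theta_2,1])|\le\min(1,m\eta).$$

Let $u_0$ be their midpoint and put $d_i=|\theta_i-u_0|$. Number the other components so that $d_1=d_2\le d_3\le\dots\le d_m$. If $C_1\ge8m$, then $\tau\le d_1/2$. In particular, $\theta_i$ and $\theta_i'$ lie on the same side of $u_0$.

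*Interpolating a step.* Fix $2\le k\le m$, and let $y_1,\dots,y_{2m-k}$ be the list

$$\theta_1,\dots,\theta_k,\quad\theta_{k+1},\theta_{k+1}',\dots,\theta_m,\theta_m'.$$

Put $e_j=d_i$ when $y_j$ belongs to component $i$. The $e_j$ are nondecreasing, and $e_j/2\le|y_j-u_0|\le2e_j$. Let $\chi$ be the indicator of $(u_0,\infty)$. We claim that the divided difference of $\chi$ on any nonempty sublist $S$ satisfies

$$|\chi[S]|\le C\,\frac{\min_{j\in S}e_j}{\prod_{j\in S}e_j}.\tag{5.2}$$

This is clear for one node, and the left side vanishes for several nodes on the same side of $u_0$. Otherwise, choose $j\in S$ with $e_j$ largest, and choose $l\in S$ on the opposite side. Then $|y_j-y_l|\ge e_j/2$, and

$$\chi[S]=\frac{\chi[S\setminus\{l\}]-\chi[S\setminus\{j\}]}{y_j-y_l}.$$

By induction, each term in the numerator is at most $Ce_j\min_Se/\prod_Se$ in absolute value. This proves (5.2).

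The Hermite interpolant of $\chi$ is

$$H(u)=\sum_j\chi[y_1,\dots,y_j]\prod_{l<j}(u-y_l).$$

By (5.2), its coefficients are bounded by $C/(d_2\cdots d_k\,d_{k+1}^2\cdots d_m^2)$.

On $|u-u_0|\le2d_k$, the derivative of its $j$th term is bounded by $Cd_k^{j-2}/(d_2\cdots d_j)$ for $2\le j\le k$. For $j>k$, it is bounded by $Cd_k^{k-1}/(d_2\cdots d_k\,e_j)$. Hence on that interval

$$|H'|\le\frac{Cd_k^{k-2}}{d_2\cdots d_k}.$$

Since $H(\theta_i)=H(\theta_i')$ for $i>k$,

$$\int\chi\,d\sigma=\int H\,d(G-G')-\sum_{i\le k}\alpha_i'\,[H(\theta_i)-H(\theta_i')].$$

Writing $V_k=h_0d_2\cdots d_k$, we obtain

$$V_k\le C_0\Big[\frac{\varepsilon}{(d_{k+1}\cdots d_m)^2}+\tau d_k^{k-2}\Big],\qquad2\le k\le m,\tag{5.3}$$

where $C_0$ depends only on $m$.

*Choosing $k$.* If $C_1\ge8mC_0$, then $V_2\ge W/(4m)>2C_0\tau$. Let $k$ be the largest index for which $V_k>2C_0\tau d_k^{k-2}$, and put $Y=V_k/(2C_0\tau)$. By (5.3),

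$$Y(d_{k+1}\cdots d_m)^2\le\varepsilon/\tau.\tag{5.4}$$

If $k<m$, maximality also gives $Y\le d_{k+1}^{k-2}$.

The case $k=2$ would require $Y>1$. This contradicts the last inequality if $m>2$, and (5.4) if $m=2$. Thus $k\ge3$, and these inequalities yield

$$Y^{1+2(m-k)/(k-2)}\le\varepsilon/\tau,$$

that is, $Y\le\delta_k^{k-2}$. It follows that

$$\Big(\frac W{4m}\Big)^{k-1}\le(h_0d_2)^{k-1}\le h_0^{k-2}V_k\le C\tau(\eta\delta_k)^{k-2}=CB_k^{k-1}.$$

So $W\le C_2B_k$, where $C_2$ does not depend on $C_1$. Taking $C_1\ge C_2$ ensures that $B_k>\tau$, and hence $B_k\le B$. ∎

**LEMMA 5.3.** *If $W\le C_1\tau$ and both $\alpha$ and $\alpha'$ lie within $\eta$ of $\alpha^\circ$, then $W\le CA(\alpha^\circ)$.*

*Proof.* On the $j$th gap, $|f-v_j|\le2m\eta$. Let $v_*$ be the smallest nonzero $|v_j|$ over all arrangements. Let $\kappa\le v_*/(4m)$ be a small positive constant, to be fixed below.

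Suppose first that $\eta>\kappa$ or that $I$ is null. Then $h\le C\eta$, and Lemma 5.1 gives

$$W\le C\min\{\tau,\eta(\varepsilon/\eta)^{1/(2m-1)}\}.$$

This minimum is the value of the closed pattern $1,1',2,2',\dots,m,m'$ with all positions selected.

We may thus assume that $\eta\le\kappa$ and that $I$ is not null. On every non-null gap, $f$ then has the sign of $v_j$ and $|f|\ge v_*/2$.

*Choosing a scale.* Let $u_0$ be the midpoint of $I$. List the non-null gaps of positive length which meet $(u_0-\delta,u_0+\delta)$, and let $n(\delta)$ be one plus the number of sign changes in this list. The function $n$ is nondecreasing, and $n(\ell/2)=1$.

Let $\delta$ be the first of $\ell/2,\ell,2\ell,\dots$ for which $\eta(2\delta/\ell)^{n(2\delta)}>\kappa$. Then

$$\eta(\delta/\ell)^{n(\delta)}\le\kappa.\tag{5.5}$$

Choose $R\in[2\delta,3\delta]$ and set $U=(u_0-R,u_0+R)$. If $\delta>m\tau$, choose $R$ so that neither endpoint of $U$ lies on a closed segment joining some $\theta_i$ to $\theta_i'$. This is possible because the excluded values of $R$ have measure at most $m\tau$.

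Put $s=n(R)$. Since $s\ge n(2\delta)$ and $2\delta\ge\ell$, the definition of $\delta$ gives

$$W\le2m\ell\le C\eta^{1/s}\delta.\tag{5.6}$$

*Bounding the scale.* Let $\tilde f$ be $f$ with its values on the null gaps replaced by zero within $U$. The support of $\tilde f$ consists of *pieces*: the non-null gaps of positive length, and parts of null gaps outside $U$. Group consecutive pieces of the same sign into maximal blocks, and let $r$ be the number of blocks.

Form a monic polynomial $P$ of degree $r-1$ as follows. At each change of sign between two consecutive pieces, take the piece farther from $u_0$ and put a root at its nearer endpoint. Then $P\tilde f$ has constant sign.

If a root lies in $(u_0-\delta,u_0+\delta)$, both of its pieces are non-null gaps meeting that interval. The number $n_1$ of such roots is therefore at most $n(\delta)-1$. Write $P=P_1P_2$, where $P_1$ is monic and has exactly these roots.

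On the middle half of $I$, we have $|P_2|\ge c|P_2(u_0)|$. On $U$, we have $|P_2|\le C|P_2(u_0)|$ and $|P_1|\le C\delta^{n_1}$. Hence

$$C\varepsilon\ge\Big|\int Pf\Big|\ge\int_I|Pf|-2m\eta\int_U|P|\ge|P_2(u_0)|\big(c\ell^{n_1+1}-C\eta\delta^{n_1+1}\big),$$

with constants independent of $\kappa$.

By (5.5), $\eta\delta^{n_1+1}\le\kappa\ell^{n_1+1}$. (If $\delta=\ell/2$, then $n_1=0$; otherwise $\delta\ge\ell$.) Fix $\kappa$ so small that the last parenthesis is at least $\eta\delta^{n_1+1}$. Since $|P_2(u_0)|\ge\delta^{r-1-n_1}$, we conclude that

$$\delta\le C(\varepsilon/\eta)^{1/r}.\tag{5.7}$$

*Finding the pattern.* Select one gap from each block. Exactly $s$ consecutive blocks meet $U$, and from each of these we select a non-null gap meeting $U$. The result is a pattern with $r$ selected positions and a non-null run of length at least $s$. If $\delta\le m\tau$, then (5.6), (5.7) and $\eta<1$ bound $W$ by a constant times its value.

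Suppose that $\delta>m\tau$. By the choice of $R$, the two symbols of each component lie together to the left of $U$, inside $U$, or to its right. Let $k\ge1$ be the number of components inside.

Every non-null gap meeting $U$ lies between two of these $2k$ symbols, and its value $v_j$ is determined by those symbols alone. Only $2(m-k)$ gaps do not lie between two of them, so $r\le s+2(m-k)$.

Make a new arrangement which begins with these $2k$ symbols in their present order, and keep their $s$ selected positions. Append the remaining components as adjacent pairs. For each pair, select the null position before it and the position inside it. Order the pair so that the latter position has the sign of the last of the original $s$ positions.

This pattern is closed. It has longest run $s$, and it has $r'=s+2(m-k)\ge r$ selected positions. By (5.6), (5.7), $\varepsilon\le\eta$ and $W\le C_1\tau$,

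$$W\le C\min\{\tau,\eta^{1/s}(\varepsilon/\eta)^{1/r'}\}\le CA(\alpha^\circ).\qquad∎$$

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Return to the tolerances (3.1). Let $\Phi^*$ be the true parameter and put $\lambda=2+\Gamma(\hat\Phi,\Phi^*)$. The pair $\hat\Phi,\Phi^*$ satisfies (5.1) with tolerances $\lambda\varepsilon,\lambda\tau,\lambda\eta$. If $\Phi^*\in\Omega_K$, both vectors of proportions also lie within $\lambda\eta$ of $\alpha^\circ$.

Multiplying the three tolerances by $\lambda\ge1$ multiplies $B$ by $\lambda$. It multiplies $A(\alpha^\circ)$ and $\min(\tau,\varepsilon^{1/(2m-1)})$ by at most $\lambda^2$.

Lemmas 5.1 and 5.2 therefore bound $W(\hat\Phi,\Phi^*)$ by $C\lambda^2$ times (3.3). On $\Omega_K$, Lemmas 5.2 and 5.3 bound it by $C\lambda^2\max\{A(\alpha^\circ),B\}$. Finally, $\mathbb E\lambda^2\le C$ by Lemma 3.4(ii). ∎

## 6. The value of labeled observations

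We close by reading the theorems for particular sampling schemes.

**Types 1 and 3.** If $J=0$, then $\tau=\eta$ and $B=0$. For $N,K\ge1$, the minimax rate is

$$\min\{K^{-1/2},N^{-1/(4m-2)}\}.$$

Thus up to $N^{1/(2m-1)}$ labels leave the rate unchanged, and beyond that number the unlabeled sample can be discarded without changing it. By (4.4), this is also the local rate at every $\alpha^\circ$ with a unique smallest entry. It does not conflict with the gains reported in [7], which concern a fixed parameter and a fixed fraction of labels.

Equal proportions behave differently. Between consecutive selected positions of opposite strict signs there must then be an unselected null position, so $r\le2m-s$. For each $s\le m$, a closed pattern attains equality. To obtain it, take $s$ adjacent pairs $i,i'$ in alternating orientations and append the others as in Lemma 5.3. The local rate at equal proportions is therefore

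$$\min\Big\{\eta,\ \max_{1\le s\le m}\eta^{1/s}(\varepsilon/\eta)^{1/(2m-s)}\Big\}.$$

For $m=2$, this is $K^{-1/3}N^{-1/6}$ until $K=N^{1/4}$. It then stays at $N^{-1/4}$ until $K=N^{1/2}$, and is $K^{-1/2}$ thereafter.

**Types 1 and 2.** Table 6.1 evaluates (3.3) for the setting of Example 1.1.

TABLE 6.1. *Order of the minimax risk for $m=4$ and $K=0$.*

| Observations per component | Risk |
|---|---|
| $J\le N^{1/7}$ | $N^{-1/14}$ |
| $N^{1/7}\le J\le N^{1/4}$ | $J^{-1/2}$ |
| $N^{1/4}\le J\le N^{1/2}$ | $J^{-1/6}N^{-1/12}$ |
| $J\ge N^{1/2}$ | $N^{-1/6}$ |

The last threshold is the same for every $m\ge3$. When $K=0$,

$$B_k=\big(\tau^{2m-2k}\varepsilon^{k-2}\big)^{1/n_k},\qquad n_k=(k-1)(2m-2-k)\le(m-1)(m-2).$$

If $\tau\le C\sqrt\varepsilon$, it follows that (3.3) has the order of $B_m=\varepsilon^{1/(m-1)}\asymp N^{-1/(2m-2)}$.

If instead $\tau=T\sqrt\varepsilon$, with $T>1$ fixed and $N$ large, the rate exceeds $B_m$ by at least a fixed positive power of $T$. This follows from $B_{m-1}$ when $m\ge4$, and from the first term of (3.3) when $m=3$. Since minimax risk cannot increase with $J$, order $\sqrt N$ observations per component are both necessary and sufficient for the final rate. The pair with $k=m$ in Lemma 4.4 shows that even exact knowledge of the component densities would not improve it.

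**All three types.** If $J\ge N$, the rate is $\eta^{(m-2)/(m-1)}\varepsilon^{1/(m-1)}$. For $m\ge3$, $K\to\infty$ and $K/N\to0$, this is of smaller order than the rate from any two of the three samples. It also shows that, for $m\ge3$, a uniform error of order $N^{-1/2}$ requires $K\ge cN$, whatever $J$ may be.

**Type 4.** In the fourth scheme of [12], one draws $N\ge1$ observations and labels those which fall in a fixed measurable set $E$. Here we have only a lower bound. It shows that the choice of $E$ can gain at most a logarithmic factor over a Type 3 sample of size $N\pi$, with $\pi$ defined as follows.

**THEOREM 6.1.** *Assume Conditions 1 and 2, and let $\pi=\sup_{0\le\theta\le1}P_\theta(E)>0$. For a Type 4 sample, the minimax risk over $\Omega'$ is at least*

$$c\min\Big\{N^{-1/(4m-2)},\ \frac1{\sqrt{N\pi}\,\log(e/\pi)}\Big\},$$

*where $c$ does not depend on $E$ or $N$.*

*Proof.* For each $0<\delta\le1$, the construction of Lemma 4.3 applied to (4.4) gives a pair with

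$$\alpha=\alpha',\qquad\|\theta-\theta'\|\le\delta,\qquad\|M-M'\|\le C\delta^{2m-1},\qquad W\ge c\delta.$$

Use Lemma 3.3 and the nonnegative integrand in (3.7) outside $E$, and apply (3.7) to each component inside $E$. The divergence for one observation is then at most

$$C\delta^{4m-2}+C\delta^2\sup_\theta\int_E(1+|t(x)|)^2q(x\mid\theta).$$

By Condition 1, $t$ has uniformly exponential tails. Splitting the integral at $|t|=C\log(e/\pi)$ bounds it by $C\pi\log^2(e/\pi)$. Take $\delta$ to be the minimum in the statement. The total divergence is bounded, and the two-point argument of Lemma 3.4(i) applies. ∎

The lower bounds pass to larger models containing (1.1), including normal mixtures with unknown variances, with the error measured on the distribution of the means. We do not claim that they are sharp there. Also, our upper bounds concern a global maximizer of the likelihood over $\Omega'$. Whether the EM algorithm reaches the same accuracy from a practical starting point remains open.
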